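# Arbitrary Multiphase Rates for Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zhang showed that the $k$-nearest neighbor classifier attains the parametric rate $d/n$ in logistic regression with Gaussian features, and that other features can produce a fast phase followed by a slow one. We determine which learning curves are possible when the feature density is within a constant factor of the Gaussian density. With the best $k\le n/2$, the excess risk is always a nondecreasing concave function of $d/n$, up to constants that do not depend on the dimension. In high dimension there is no other restriction on scaling exponents. Every such function occurs, over a range of sample sizes that may be exponential in $d$, for an isotropic density within a factor $1\pm d^{-1/2}$ of the Gaussian. The order $d^{-1/2}$ is optimal. A learning curve can therefore have any number of phases, with any exponents in $[0,1]$, in any order. In fixed dimension we characterize the learning curves up to constant factors, for all sample sizes at once.

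## 1 Introduction

Scaling laws are used to predict how much a learner will gain from more data. Such predictions require knowing which shapes a learning curve can take. We study this question for the $k$-nearest neighbor ($k$-NN) classifier in logistic regression.

Write points of $\mathbb R^d$ as $x=(a,y)$ with $a\in\mathbb R$ and $y\in\mathbb R^{d-1}$. We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where
$$\eta(x)=\mathbb P[Y=1\mid X=x]=\frac1{1+e^{-a}}.\tag{1}$$
After a rotation, this covers every unit coefficient vector. The Bayes rule is $f^*(x)=\mathbf 1\{a\ge0\}$. Let $\hat f_{n,k}(x)$ be the majority label among the $k$ observations closest to $x$ in Euclidean distance. Its expected excess risk and the *learning curve* are
$$\mathcal E(n,k)=\mathbb P[\hat f_{n,k}(X)\ne Y]-\mathbb P[f^*(X)\ne Y],\qquad \mathcal E(n)=\min_{1\le k\le n/2}\mathcal E(n,k).$$

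Yang and Zhang [YZ25] found two behaviors, depending on the *design*, that is, the law of $X$. For the standard Gaussian design, $k$-NN attains the rate $d/n$ when $d\ge C\log n$. For a logistic model whose design is uniform on a rectangle in two coordinates, they gave a two-phase upper bound. They also proved that the excess risk in that model stays above a constant for $n\le e^{cd/\log d}$. Their examples raise two questions.

- *Which rates occur?* Is there anything between the parametric exponent $1$ and exponents of order $1/d$?
- *Which phases occur?* How many can there be, and can a slow phase be followed by a fast one?

We answer both for the class of nearly Gaussian designs
$$\mathcal G_{d,K}=\{P_X:\ P_X(dx)=g(x)\phi_d(x)\,dx,\ \ K^{-1}\le g\le K\},\qquad d\ge3,\tag{2}$$
where $\phi_d$ is the standard Gaussian density. The regression function (1) is the same throughout the paper.

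### 1.1 Contributions

**Matching bounds for every design.** Theorem 1 determines $\mathcal E(n,k)$ for every design in $\mathcal G_{d,K}$ and every $k\le n/2$, up to constants that depend only on $K$. It implies that $\mathcal E(n)$ is comparable to a nondecreasing concave function of $d/n$ (Theorem 2).

**All learning curves in fixed dimension.** The only further restriction in fixed dimension is the worst-case rate of the class. Every concave function below that rate is the learning curve of a single design, up to constants (Theorem 3).

**All learning curves in high dimension.** Our main result, Theorem 4, realizes every such concave function in high dimension, to any prescribed accuracy in the exponent. It applies to polynomial sample sizes and extends to $n=e^{cd}$. The design is smooth and isotropic, and $|g-1|\le d^{-1/2}$.

**Local choices of $k$.** In both constructions, the lower bound persists if an oracle chooses $k$ separately for each test point.

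### 1.2 Background on Nearest Neighbor Classifiers

For smooth distributions in fixed dimension, the excess risk has an expansion $B_1/k+B_2(k/n)^{4/d}$ as $k\to\infty$ and $k/n\to0$, under suitable tail conditions [HPS08, Sam12, CBS20]. When $B_2>0$, tuning gives the single exponent $4/(d+4)$. These expansions do not cover $k\asymp n$ or sample sizes polynomial in $d$.

Chaudhuri and Dasgupta [CD14] gave finite-sample upper and lower bounds in terms of averages of $\eta$ over balls of prescribed mass. The instance learnability of [YZ25] is built from the same averages, and we use them too. Our additional input is their exact order of growth across the decision boundary.

**Notations.** Let $h(a)=\tanh(a/2)=2\eta(x)-1$ and $\phi=\phi_1$. Let $D=d-1$ and $G\sim\mathcal N(0,I_D)$. We write $\wedge$ for minimum and $\vee$ for maximum. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\asymp$ depend only on $K$. With $e_{n,k}(x)=\mathbb P[\hat f_{n,k}(x)\ne f^*(x)]$, we have
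$$\mathcal E(n,k)=\int|h(a)|\,e_{n,k}(x)\,P_X(dx).\tag{3}$$
Replacing $e_{n,k}(x)$ in (3) by $\min_{k\le n/2}e_{n,k}(x)$ defines the locally tuned risk $\mathcal E_{\rm loc}(n)\le\mathcal E(n)$.

## 2 Two-sided Error Rates

In this section $P_X\in\mathcal G_{d,K}$. The proofs are in Appendix B.

### 2.1 Pointwise Error Probabilities

Let $m_\rho(x)$ be the conditional mean of $2Y-1$ given that $X$ lies in the ball of mass $\rho$ centered at $x$. Since these balls are nested,
$$|m_\rho(x)-m_{\rho'}(x)|\le \frac{2|\rho-\rho'|}{\rho\vee\rho'}.\tag{4}$$
The slope of $m_\rho$ across the decision boundary is governed by
$$\lambda_\rho(y)=1\wedge\sqrt{\frac{\log(1/\rho)}{d+\|y\|^2}}.$$

**Proposition 1.** *For $0<\rho\le1/2$ and every $y$, the function $a\mapsto m_\rho(a,y)$ is nondecreasing on $\mathbb R$. There are constants $0<c_1\le1\le C_1$ such that, for $-1\le a<a'\le1$,*
$$c_1\lambda_\rho(y)\le\frac{m_\rho(a',y)-m_\rho(a,y)}{a'-a}\le C_1\lambda_\rho(y).$$

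The $k$-NN vote estimates $m_{k/n}(x)$ with an error of order $k^{-1/2}$. The following statement is a variant of the pointwise bounds in [CD14, YZ25].

**Proposition 2.** *Let $k\le n/2$, $a\ne0$ and $\mu=\operatorname{sign}(a)\,m_{k/n}(a,y)$. If $\mu>0$, then $e_{n,k}(a,y)\lesssim k^{-2}\mu^{-4}$. If $\mu\le1/(4\sqrt k)$, then $e_{n,k}(a,y)\gtrsim1$.*

### 2.2 Excess Risk Bounds via Boundary Displacement

By Proposition 1, a nonzero value of $m_\rho$ on the Bayes boundary shifts the smoothed boundary by about that value divided by the slope.

**Definition 1.** The *displacement* and the *bias* at mass $\rho$ are
$$b_\rho(y)=\frac{m_\rho(0,y)}{\lambda_\rho(y)},\qquad \mathcal B(\rho)=\mathbb E\big[1\wedge b_\rho(G)^2\big].$$

**Theorem 1.** *For all $d\ge3$ and $1\le k\le n/2$,*
$$\mathcal E(n,k)\asymp\mathcal B(k/n)+\min\Big\{1,\ \frac1k\Big(1+\frac d{\log(n/k)}\Big)\Big\}.$$

At a fixed ratio $k/n$, the variance term is linear in $1/n$ until it reaches $1$. Tuning $k$ therefore takes an infimum of affine functions, which restricts the shape of the curve.

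**Definition 2.** A *profile* is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing.

Every positive nondecreasing concave function with $\omega(1)=1$ is a profile. Conversely, every profile is within a factor $2$ of the concave function $t\mapsto\inf_u\omega(u)(1+t/u)$.

**Theorem 2.** *Every design in $\mathcal G_{d,K}$ has a concave profile $\omega$ such that $\mathcal E(n)\asymp\omega(d/n)$ for all $n\ge d$. In particular,*
$$\frac n{n'}\,\mathcal E(n)\lesssim\mathcal E(n')\lesssim\mathcal E(n)\qquad(d\le n\le n').$$

**Remark 1 (The Gaussian design).** If $g=1$, then $\mathcal B=0$ by symmetry. Hence $\mathcal E(n)\asymp d/n$ for all $n\ge d\ge3$, without the condition $d\ge C\log n$ of [YZ25].

## 3 Arbitrary Multiphase Rates

We now prove two converses to Theorem 2. To obtain a profile $\omega$, we aim for the bias
$$\omega^\sharp(\rho)=\sup\{\omega(t):\ 0<t\le1,\ t<\rho\,\omega(t)\},\qquad \rho>0,$$
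where $\sup\emptyset=0$. This function is nondecreasing. The next lemma is an elementary form of the usual duality for concave functions.

**Lemma 1.** *Let $\rho_t=t/\omega(t)\in[t,1]$. Then $\omega^\sharp(\rho)+t/\rho\ge\omega(t)$ for all $\rho>0$, and $\omega^\sharp(\rho_t)\le\omega(t)$.*

*Proof.* If $t/\rho<\omega(t)$, then $t$ is admissible in the supremum. For the second claim, $t'/\omega(t')<\rho_t$ forces $t'<t$, because $t/\omega(t)$ is nondecreasing. ∎

### 3.1 All Rates in Fixed Dimension

Let $\mathcal G^\beta_{d,K}$ consist of the designs in $\mathcal G_{d,K}$ for which $g$ is $\beta$-Hölder with a finite constant. For $\beta=0$ this is no restriction. In the next theorem, constants may depend on everything except $n$.

**Theorem 3.** *Fix $K>1$, $\beta\in[0,1]$ and $d>2+2\beta$. For a positive sequence $(A_n)_{n\ge d}$, the following are equivalent.*

1. *Some design in $\mathcal G^\beta_{d,K}$ satisfies $\mathcal E(n)\asymp A_n$.*
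2. *$A_n\asymp\omega(d/n)$ for a profile with $\omega(t)=O\big(t^{(2+2\beta)/(d+2+2\beta)}\big)$.*

*When they hold, the design can be chosen so that also $\mathcal E_{\rm loc}(n)\asymp A_n$.*

For example, take $\beta=1$ and $d\ge5$, and alternate plateaus with increasingly long stretches of $1/n$ decay. This gives one design for which $\log(1/\mathcal E(n))/\log n$ has lower limit $4/(d+4)$ and upper limit $1$. Its rate is neither parametric nor nonparametric in the sense of [YZ25].

**Proof Sketch.** We perturb the Gaussian density by a compactly supported function that is odd in $a$. A ball of mass $\rho$ centered on the boundary sees the perturbation only where $|a|\lesssim\rho^{1/d}$. We can therefore prescribe the bias at mass $\rho$ through the perturbation at distance $\rho^{1/d}$ from the boundary. See Appendix C.1.

### 3.2 All Rates in High Dimension

That construction separates scales through $\rho^{1/d}$. It gives nothing when $\log n\ll d$, since then $\rho^{1/d}=1-o(1)$ for every $\rho\ge1/n$. A different mechanism produces all profiles in this regime.

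**Theorem 4.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $1/c_\delta\le\log N\le c_\delta d$, and let $\omega$ be any profile. There is a design with a smooth density $g\phi_d$, where $|g-1|\le d^{-1/2}$, such that*
$$N^{-\delta}\,\omega(d/n)\le\mathcal E_{\rm loc}(n)\le\mathcal E(n)\le N^{\delta}\,\omega(d/n)\qquad\text{for all }d\le n\le dN.$$
*The design has mean zero and identity covariance, and its first coordinate is exactly standard Gaussian.*

**Corollary 1.** *Fix $K>1$ and a function $E:[0,\infty)\to\mathbb R$. There are designs $P_d\in\mathcal G_{d,K}$ such that, as $d\to\infty$,*
$$\mathcal E(\lceil d^{1+s}\rceil)=d^{-E(s)+o(1)}\qquad\text{for every }s\ge0,$$
*if and only if $E(0)=0$ and $E$ is nondecreasing and $1$-Lipschitz.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, apply Theorem 4 with $\omega(t)=d^{-E(\log_d(1/t))}$, $N=d^R$ and $\delta=R^{-2}$. Let $R\to\infty$ slowly enough with $d$. ∎

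Thus every power law $(d/n)^\gamma$ with $0\le\gamma\le1$ occurs, up to a factor $d^{o(1)}$. A curve can also be parametric until $n=d^2$, flat until $n=d^{100}$, and parametric again afterwards.

**Proof Sketch.** We take $g(a,y)=1+h(a)\tilde p(\|y\|^2)$. The neighbors of a typical point have unusually small norms. In a ball of mass $\rho$, the squared norm concentrates near $D-\sqrt{(4/3)D\log(1/\rho)}$. Different masses therefore read different parts of $\tilde p$.

There are three difficulties. The reading is blurred at scale $\sqrt D$. A ball also includes all smaller concentric balls. Finally, an unintended zero of the bias could create an unwanted fast phase.

We write the perturbation as a divergence, which turns a ball integral exactly into a sphere integral. We then undo slightly less than the full Gaussian blur. A saddlepoint argument shows that the remaining blur acts as a narrow *nonnegative* kernel, up to a negligible error (Lemma 3). The displacement then follows any prescribed nonnegative trigonometric polynomial of degree at most $\log N$ (Lemma 2). Zeros of high order in this polynomial create the phases. See Appendix C.2.

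**Remark 2 (The size of the perturbation is optimal).** If $|g-1|\le\epsilon\le1/2$, symmetry gives $|m_\rho(0,y)|\le2\epsilon$. Theorem 1 with $k=\lfloor n/2\rfloor$ then yields $\mathcal E(n)\lesssim d\epsilon^2+d/n$. Taking $\omega\equiv1$ and a large fixed $N$ shows that $d^{-1/2}$ in Theorem 4 cannot be replaced by $o(d^{-1/2})$.

**Remark 3 (The problems remain easy).** For the designs in Theorem 4, the vector $n^{-1}\sum_i(2Y_i-1)X_i$ has the same mean as under the Gaussian design. Its mean squared deviation is at most $d/n$. The associated linear classifier therefore has expected excess risk $O(d/n)$. The phases come from the nearest neighbor rule.

## 4 Conclusions and Discussions

For nearly Gaussian logistic models, concavity in $d/n$ describes the possible scaling laws of tuned $k$-NN, together with the worst-case rate when $d$ is fixed. The designs in Theorem 4 all have the same regression function, margin distribution, covariance and intrinsic dimension. These quantities therefore do not determine the scaling exponent.

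Our results concern oracle choices of $k\le n/2$, and we have not analyzed choices made from the sample. We also leave open whether the factor $N^\delta$ in Theorem 4 can be replaced by a constant, and which curves occur when $\log n$ is a large fixed multiple of $d$.

## A Additional Related Works

**Prescribed learning curves.** Every classifier converges arbitrarily slowly on some distribution [DGL96, Chapter 7]. That result is one-sided and allows an arbitrary regression function. Chen et al. [CMBK21] prescribe the ascents and descents of the least squares risk as features are added. We prescribe the magnitude of a tuned risk as samples are added, and show which prescriptions are impossible.

**Scaling exponents.** Hutter [Hut21] obtains a range of exponents from Zipf distributions on a countable feature space. Sharma and Kaplan [SK20] relate exponents to intrinsic dimension. Zavatone-Veth and Pehlevan [ZP24] study kernel smoothing of single-index targets on the sphere, with exponentially many samples, by methods of statistical physics.

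## B Proofs for Section 2

We first collect some classical facts. Let $\mathcal I$ be the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^D$. It is a constant multiple of $\kappa^{1-D/2}I_{D/2-1}(\kappa)$. By [Wat44, §§3.7, 15.41],
$$\mathcal I''(\kappa)+\frac{D-1}\kappa\mathcal I'(\kappa)=\mathcal I(\kappa),\qquad \mathcal I(\kappa)=\prod_{l\ge1}\Big(1+\frac{\kappa^2}{j_l^2}\Big),\tag{5}$$
where the $j_l$ are the positive zeros of the Bessel function $J_{D/2-1}$.

Fix $y$, and put $s=\|y\|$, $H=d+s^2$ and $Q=\|G-y\|^2$. Let $f$ and $F$ be the density and distribution function of $Q$. Polar coordinates give
$$f(q)\propto q^{D/2-1}e^{-q/2}\,\mathcal I(s\sqrt q),\qquad q>0.$$
Since $D\ge2$, (5) shows that $e^{q/2}f(q)$ is nondecreasing and that $f$ is log-concave (see also [FR97]). Hence $F$ and $1-F$ are log-concave. Finally,
$$\log\mathbb Ee^{tQ}=-\frac D2\log(1-2t)+\frac{s^2t}{1-2t}\quad(t<1/2),\qquad \mathbb Ee^{-t(Q-\mathbb EQ)}\le e^{2Ht^2}\quad(t\ge0).\tag{6}$$

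**Proof of Proposition 1.** We may assume that $g$ is continuous. Indeed, Ornstein–Uhlenbeck smoothing of $g$ preserves (2), and the smoothed designs converge in total variation. The values $m_\rho(x)$ then converge by (4).

*Step 1: the derivative.* Let $q$ be the squared radius of the ball of mass $\rho$ centered at $(a,y)$. Give its boundary the measure with density $g\phi_d/(2\sqrt q)$ with respect to surface area. Let $w(u)\,du$ be the image of this measure under the first coordinate. By (2),
$$w(u)\asymp\phi(u)f\big(q-(u-a)^2\big).$$
For a bounded continuous function $\chi$ of the first coordinate, the $P_X$-integral of $\chi$ over the ball has derivative $\int\chi w$ in $q$. Its derivative in $a$ is $2\int(u-a)\chi w$.

Let $\bar u=\int uw/\int w$. Keeping the mass fixed requires $dq/da=-2(\bar u-a)$. Therefore
$$\rho\,\partial_am_\rho(a,y)=2\int(u-\bar u)\big(h(u)-h(\bar u)\big)w(u)\,du\ge0.\tag{7}$$
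This proves monotonicity. From now on, let $|a|\le1$.

*Step 2: reduction to a ratio.* The complement of the ball has Gaussian mass at least $1/(2K)$. For a standard normal $U$, Markov's inequality gives $\mathbb P[(U-a)^2\ge8K]\le1/(4K)$. Hence $\mathbb P[Q>q-8K]\ge1/(4K)$. Since $e^{q/2}f(q)$ is nondecreasing,
$$1-F(q)\ge\delta_0:=e^{-4K}/(4K).$$

Put $\vartheta=f(q)/F(q)$. For $v\ge0$, log-concavity of $F$ and of $1-F$ give, respectively,
$$F(q-v)\le F(q)e^{-\vartheta v},\qquad f(q-v)\le f(q)/\delta_0.\tag{8}$$
Integrating the second bound, and using that $f/F$ is nonincreasing, we get
$$F(q-v)\ge F(q)/2,\qquad f(q-v)\ge f(q)/2\qquad\text{for }0\le v\le\delta_0/(2\vartheta).\tag{9}$$

Let $\ell=(1+\vartheta)^{-1/2}$ and $I=\{u:|u-a|\le\ell\sqrt{\delta_0/2}\}$. Using (8) on $\mathbb R$ and (9) on $I$,
$$\rho\asymp\int\phi(u)F\big(q-(u-a)^2\big)du\asymp\ell F(q).\tag{10}$$

Since $h'\le1/2$, the right side of (7) is at most $\int(u-a)^2w$. This is $O(f(q))$ by (8). It is also at most a constant times
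$$\int v^2f(q-v^2)\,dv=\frac12\int F(q-v^2)\,dv\lesssim\frac{F(q)}{\sqrt\vartheta}.$$
Together these bounds give $O(\ell^3f(q))$.

For the reverse inequality, $w\gtrsim f(q)$ on $I$. On at least half of $I$ we have $|u-\bar u|\ge|I|/4$, and there $|h(u)-h(\bar u)|\gtrsim|I|$. So the right side of (7) is of order $\ell^3f(q)$. By (10),
$$\partial_am_\rho(a,y)\asymp\vartheta\ell^2\asymp1\wedge\vartheta.$$

*Step 3: the size of the ratio.* Let $\Theta=\log(e/F(q))$. The Chernoff bound from (6) gives $\mathbb EQ-q\le\sqrt{8H\Theta}$. By Chebyshev's inequality, some $q_0=\mathbb EQ+C\sqrt H$ satisfies $F(q_0)\ge1-\delta_0/2$. Since $F(q)\le1-\delta_0$, concavity of $\log F$ gives
$$\vartheta\ge\frac{\log F(q_0)-\log F(q)}{q_0-q}\gtrsim\sqrt{\Theta/H}.$$

The divergence theorem for the field $z\mapsto(z-y)\phi_D(z)$ gives
$$2q\vartheta=\mathbb E\big[D-\|G\|^2+\langle y,G\rangle\ \big|\ Q\le q\big].$$
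The random variable on the right equals $\mathbb E\|G-y/2\|^2-\|G-y/2\|^2$. By (6) applied at $y/2$ and Jensen's inequality,
$$2q\vartheta\le\inf_{t>0}\frac{2Ht^2+\Theta}t=\sqrt{8H\Theta}.$$
If $\Theta\le H/100$, then $q\ge H-1-\sqrt{8H\Theta}\ge H/3$, so $\vartheta\lesssim\sqrt{\Theta/H}$. In all cases, therefore, $1\wedge\vartheta\asymp1\wedge\sqrt{\Theta/H}$.

If $\vartheta\le1$, then (10) gives $\log(1/\rho)\asymp\Theta$. If $\vartheta>1$, then $\Theta\gtrsim H$, and (10) gives $\log(1/\rho)\gtrsim\Theta$. In both cases
$$1\wedge\vartheta\asymp\lambda_\rho(y),\tag{11}$$
which completes the proof. ∎

**Proof of Proposition 2.** Put $\rho=k/n$. The mass $\hat\rho$ of the ball reaching the $(k+1)$st neighbor has law $\mathrm{Beta}(k+1,n-k)$. Given $\hat\rho$, the first $k$ neighbors, in random order, are independent draws from that ball [KR92]. Their average vote $\bar Y$ is thus a mean of $k$ independent signs with expectation $m_{\hat\rho}(x)$.

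The beta moments satisfy $\mathbb E(\hat\rho/\rho-1)^4\lesssim k^{-2}$. By (4), $\mathbb E(\bar Y-m_\rho(x))^4\lesssim k^{-2}$. Markov's inequality proves the first claim.

By Stirling's formula, the density of $\hat\rho$ is at least $cn/\sqrt k$ on the interval $|\hat\rho/\rho-1|\le1/(8\sqrt k)$. This interval therefore has probability bounded below. If $\mu\le1/(4\sqrt k)$, then on this interval $\operatorname{sign}(a)m_{\hat\rho}(x)\le1/(2\sqrt k)$. The vote then has the wrong sign with probability bounded below. For large $k$ this follows from the central limit theorem, and for bounded $k$ the probability is at least $4^{-k}$. ∎

**Proof of Theorem 1.** Fix $y$, and write
$$\rho=k/n,\qquad b=b_\rho(y),\qquad \nu=\frac1{\lambda_\rho(y)\sqrt k}.$$
Propositions 1 and 2 give
$$e_{n,k}(a,y)\gtrsim1\qquad\text{whenever }-1\le a<0\text{ and }|a|\le(b+\nu/4)/C_1.\tag{12}$$
The same holds for $0<a\le1$ with $-b$ in place of $b$. Hence
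$$\int|h(a)|e_{n,k}(a,y)\phi(a)\,da\gtrsim1\wedge(b^2+\nu^2).$$

For the matching upper bound we may assume $|b|\le c_1/2$ and $\nu\le1$. If $|a|>2|b|/c_1$, Proposition 1 gives
$$\operatorname{sign}(a)m_\rho(a,y)\ge c_1\lambda_\rho(y)(|a|\wedge1)/2.$$
Proposition 2 then gives $e_{n,k}(a,y)\lesssim\nu^4/(|a|\wedge1)^4$. Use this for $|a|>\nu\vee(2|b|/c_1)$, and use the bound $1$ elsewhere. The integral is $O(b^2+\nu^2)$.

By (2) and (3), it remains to average over $y=G$. Since $\nu^2=k^{-1}\max\{1,(d+\|y\|^2)/\log(1/\rho)\}$,
$$\mathbb E[1\wedge\nu^2]\asymp1\wedge\frac1k\Big(1+\frac d{\log(1/\rho)}\Big).$$
Here the lower bound holds pointwise and the upper bound is Jensen's inequality. ∎

**Proof of Theorem 2.** Define
$$\omega(t)=1\wedge\inf_{0<\rho\le1/2}\Big\{\mathcal B(\rho)+\frac t\rho\Big(\frac1d+\frac1{\log(1/\rho)}\Big)\Big\}.\tag{13}$$
This function is concave and nondecreasing, and $t\le\omega(t)\le1$. So it is a profile. Theorem 1 gives $\mathcal E(n)\gtrsim\omega(d/n)$.

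Conversely, fix $\rho\le1/2$ and let $t=d/n$. If $n\rho<1$, the expression in braces exceeds $1$. Otherwise take $k=\lfloor n\rho\rfloor\ge n\rho/2$. Then $\lambda_{k/n}\ge\lambda_\rho$, and $|m_{k/n}-m_\rho|\le2/k$ by (4). Hence $b_{k/n}^2\le2b_\rho^2+8/(k\lambda_{k/n})^2$. By Theorem 1, $\mathcal E(n,k)$ is at most a constant times the expression in braces. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3

Put $\gamma=2+2\beta<d$. Here constants may depend on $d$, the design and the profile. Note that $1\le\lambda_\rho(y)^{-2}\lesssim1+\|y\|^2$.

**Necessity.** Let $r$ be the radius of the ball of mass $\rho$ centered at $(0,y)$. Pairing each point with its reflection across the boundary gives $|m_\rho(0,y)|\lesssim(r\wedge1)^{1+\beta}$. Also, $\rho\gtrsim(r\wedge1)^de^{-(\|y\|+1)^2/2}$. Since $\gamma<d$,
$$\mathcal B(\rho)\lesssim\rho^{\gamma/d}\,\mathbb E\Big[(1+\|G\|^2)e^{\gamma(\|G\|+1)^2/(2d)}\Big]\lesssim\rho^{\gamma/d}.$$
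Taking $\rho=t^{d/(d+\gamma)}/2$ in (13) gives $\omega(t)\lesssim t^{\gamma/(d+\gamma)}$.

**Construction.** Suppose $\omega(t)\lesssim t^{\gamma/(d+\gamma)}$. If $t<\rho\,\omega(t)$, this implies $\omega(t)\lesssim\rho^{\gamma/d}$. So the nondecreasing function $\theta(r)=\omega^\sharp(r^d)^{1/2}$ satisfies $\theta(r)\lesssim r^{1+\beta}$. Define
$$w(a)=\frac{\operatorname{sign}(a)}{a^2}\int_0^{|a|}\theta(r)\,dr,\qquad g(x)=1+\epsilon\,w(a)\big(1\wedge(3-\|x\|)_+\big),$$
with $w(0)=0$. We have $|w(a)|\lesssim|a|^\beta$, and $|w'(a)|\lesssim|a|^{\beta-1}$ almost everywhere. Thus $w$ is $\beta$-Hölder. Since $g-1$ is odd in $a$, a small $\epsilon>0$ gives a design in $\mathcal G^\beta_{d,K}$.

A ball $B$ of mass $\rho$ centered at $(0,y)$ also has Gaussian mass $\rho$, and
$$\rho\,m_\rho(0,y)=\int_Bh\,(g-1)\,\phi_d\ge0.$$
For $|a|\le3$ we have $\theta(|a|/2)\lesssim h(a)w(a)\lesssim\theta(|a|)$.

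Suppose $B$ contains a point $z$ with $\|z\|\le3$. Its radius is then at least $|z_1|$. So it contains a ball of radius $|z_1|$ inside $\{\|x\|\le9\}$, which gives $|z_1|^d\lesssim\rho$. Hence, for some $C_2\ge2$,
$$m_\rho(0,y)^2\lesssim\omega^\sharp(C_2\rho)\qquad\text{for all }y.\tag{14}$$

Now let $\|y\|\le1$. The ball $B$ contains the concentric ball of radius $r_0=c\rho^{1/d}\le1$. The part of that ball with $|a|\ge r_0/2$ has Gaussian mass $\gtrsim\rho$. Hence, for some $c_2>0$,
$$m_\rho(0,y)^2\gtrsim\omega^\sharp(c_2\rho)\qquad\text{for }\|y\|\le1.\tag{15}$$

**The learning curve.** Let $t=d/n$. For $\|y\|\le1$ and every $k\le n/2$, (15) and Lemma 1 give
$$b+\nu/4\gtrsim\big(\omega^\sharp(c_2k/n)+1/k\big)^{1/2}\gtrsim\sqrt{\omega(t)}.$$
By (12), $\mathcal E_{\rm loc}(n)\gtrsim\omega(t)$.

For the upper bound take $k=\lfloor n\rho_t/C_2\rfloor=\lfloor d/(C_2\omega(t))\rfloor\le n/2$. If $k=0$, then $\omega(t)\gtrsim1$ and there is nothing to prove. Otherwise Theorem 1, (14) and Lemma 1 give
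$$\mathcal E(n,k)\lesssim\omega^\sharp(\rho_t)+1/k\lesssim\omega(t).\qquad∎$$

### C.2 Proof of Theorem 4

Put $L=\log N$. If the theorem failed for some $\delta$, there would be a sequence of counterexamples with $L\to\infty$ and $L/d\to0$. It therefore suffices to prove the conclusion eventually along any such sequence, with arbitrary profiles. All limits below refer to this sequence, and we use Section 2 with $K=2$. Set
$$S=\sqrt{4DL/3},\qquad \varepsilon=(L/D)^{1/4}\to0.$$
Then $S/D\asymp L/S\asymp\varepsilon^2$.

Let $V=\|G\|^2$. We use the standard bound $\mathbb P[|V-D|\ge v]\le2e^{-v^2/(8D)}$ for $0\le v\le D$. Call $y$ *typical* if $|\|y\|^2-D|\le5S$. Atypical points have Gaussian mass at most $2N^{-3}$.

**A polynomial with prescribed levels.** Fix an integer $M>6/\delta$. For $0\le i\le M$, let
$$\rho_i=N^{-i/M},\qquad \xi_i=\sqrt{i/M},\qquad \tau_i=\omega^\sharp(\rho_i)^{1/2}.$$
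The levels $\tau_i\in[0,1]$ are nonincreasing in $i$. Put $c_M=1/(4M^2\log(8M))$, $J=\lceil c_ML\rceil$ and $\zeta=e^{-1/c_M}\le1/(4M)$. Define
$$T(\xi)=N^{-2/M}\sum_{i=1}^M\tau_i\prod_{j=i+1}^M\sin^{2J}(\xi-\xi_j)=\sum_l\hat T_l\,e^{\mathrm il\xi}.$$
Eventually $0\le T\le1$, and the degree of $T$ is at most $2JM\le L/(M\log(8M))$. For $1\le i\le M$, we claim that
$$T(\xi)\ge N^{-3/M}\tau_i\quad(-\zeta\le\xi\le\xi_i+\zeta),\qquad T(\xi)\le\tau_i+N^{-2}\quad(|\xi-\xi_i|\le\zeta).\tag{16}$$

For the first bound, consecutive nodes are at least $1/(2M)$ apart. Each sine in the $i$th summand therefore has absolute value at least $1/(8M)$, and $(8M)^{-2JM}\ge N^{-1/M}$. For the second bound, every earlier summand contains the factor $\sin^{2J}(\xi-\xi_i)\le\zeta^{2J}\le N^{-2}$. Every other summand is at most $\tau_i$, and eventually $MN^{-2/M}\le1$.

The Fourier coefficients of a product of sines have absolute sum at most $1$. Hence
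$$\alpha:=\sum_l|\hat T_l|e^{l^2/(2L)}\le MN^{-1/M}.\tag{17}$$

**The design.** Define the real functions
$$\psi(v)=\frac1D\sum_l\hat T_l\,e^{(1-\varepsilon)l^2/(2L)}e^{\mathrm il(D-v)/S},\qquad p(v)=(D-v)\psi(v)+2v\psi'(v).$$
The function $p$ is chosen so that, on $\mathbb R^D$,
$$p(\|z\|^2)\phi_D(z)=\operatorname{div}\big(z\,\psi(\|z\|^2)\phi_D(z)\big).\tag{18}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\tilde p$ as $p$, with $\psi(v)\chi((v-D)/(10S))$ in place of $\psi(v)$. Both $|p(v)|$ and $|\tilde p(v)|$ are at most
$$C\alpha\Big(\frac{|v-D|}D+\frac{vL}{DS}\Big),\qquad v\ge0.$$
The two functions agree for $|v-D|\le10S$, and $\mathbb P[|V-D|>10S]\le2N^{-16}$. By (17), $\alpha\sqrt L\to0$. The support of $\tilde p$ and the Cauchy–Schwarz inequality now give
$$\sup|\tilde p|=o(d^{-1/2}),\qquad \mathbb E|p(V)-\tilde p(V)|\le d^{-1/2}N^{-8}.\tag{19}$$

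Our design is
$$g(a,y)=1+h(a)\,\tilde p(\|y\|^2).$$
It is smooth and satisfies $|g-1|\le d^{-1/2}$. The divergence theorem gives $\mathbb E\tilde p(V)=0$, so the first coordinate is standard Gaussian. Since $h$ is odd, the remaining coordinates are jointly standard Gaussian. The cross moments vanish because $g$ is even in $y$.

**The displacement.** Recall $Q$ and $f$ from Appendix B. The following lemma is proved in Appendix C.3.

**Lemma 2.** *Fix $\zeta'>0$. Eventually, for all typical $y$ and all $q=D+\|y\|^2+\Delta$ with $|\Delta|\le4S$, the quantity $\Gamma(q)=\mathbb E[p(V)\mathbf 1\{Q\le q\}]/f(q)$ satisfies*
$$\min T-N^{-2}\le\Gamma(q)\le3\max T+N^{-2}.$$
*The minimum and maximum are over $|\xi+\Delta/(3S)|\le\zeta'$.*

Let $y$ be typical and $1/N\le\rho\le1/2$. Let $r$ be the radius of the ball of mass $\rho$ centered at $(0,y)$. By symmetry, this ball also has Gaussian mass $\rho$. Put $\xi(\rho)=\sqrt{\log(1/\rho)/L}\in[0,1]$. We claim that, uniformly in $y$ and $\rho$,
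$$r^2=D+\|y\|^2-3S\big(\xi(\rho)+o(1)\big).\tag{20}$$

To see this, let $U$ be an independent standard normal and put $Z=(Q+U^2-D-\|y\|^2)/(3S)$. Along any sequence of typical $y$, (6) gives $L^{-1}\log\mathbb Ee^{LtZ}\to t^2/4$ for every real $t$. By the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6], for each fixed $v>0$, both $\mathbb P[Z\le-v]$ and $\mathbb P[Z\ge v]$ equal $N^{-v^2+o(1)}$. Monotonicity of quantiles gives (20).

Symmetry also gives
$$\rho\,m_\rho(0,y)=\int h(u)^2\phi(u)\,\mathbb E\big[\tilde p(V)\mathbf 1\{Q\le r^2-u^2\}\big]\,du.\tag{21}$$
Restrict the integral to $u^2\le\sqrt{LS}$, and then replace $\tilde p$ by $p$. Since $\sqrt{LS}/L\to\infty$, (19) bounds the total error by $O(d^{-1/2}N^{-8})$. Also $\rho\lambda_\rho(y)\gtrsim N^{-1}d^{-1/2}$. Therefore
$$b_\rho(y)=\int_{u^2\le\sqrt{LS}}\frac{h(u)^2\phi(u)f(r^2-u^2)}{\rho\lambda_\rho(y)}\,\Gamma(r^2-u^2)\,du+O(N^{-7}).$$

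Here $\lambda_\rho(y)\to0$, so (10) and (11) give $f(r^2)\asymp\rho\lambda_\rho(y)$. By (8) and (9), the nonnegative weight multiplying $\Gamma$ has total mass of order $1$. Since $\sqrt{LS}=o(S)$, (20) and Lemma 2 with $\zeta'=\zeta/4$ yield
$$c\min_{|\xi-\xi(\rho)|\le\zeta/2}T(\xi)-CN^{-2}\ \le\ b_\rho(y)\ \le\ C\max_{|\xi-\xi(\rho)|\le\zeta/2}T(\xi)+CN^{-2}.\tag{22}$$

**Lower bound.** Let $t=d/n\in[1/N,1]$, so that $\omega(t)\ge1/N$. Fix a typical $y$ and any $k\le n/2$, and put $\rho=k/n$. In the notation of (12),
$$\nu^2\ge\frac t{\rho\log(1/\rho)}.$$

If $\rho\ge1/N$, choose $1\le i\le M$ with $\rho_i\le\rho\le\rho_{i-1}$. Then $\xi(\rho)\le\xi_i$ and $\nu^2\ge N^{-1/M}t/(L\rho_i)$. By (16), (22) and Lemma 1,
$$b+\frac\nu4\ge cN^{-3/M}\Big(\omega^\sharp(\rho_i)+\frac t{\rho_i}\Big)^{1/2}-CN^{-2}\gtrsim N^{-3/M}\sqrt{\omega(t)}.$$

If $\rho<1/N$, then $k<d$ and $\nu^2\ge tN/L\ge1/L$. Identity (21) still holds, so (19) gives $|m_\rho(0,y)|\le1/(8\sqrt k)$. Thus $b+\nu/4\ge\nu/8\ge1/(8\sqrt L)$, and the same lower bound holds.

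The bound is uniform in $k$. By (12), eventually
$$\mathcal E_{\rm loc}(n)\ge cN^{-6/M}\omega(t)\ge N^{-\delta}\omega(t).$$

**Upper bound.** If $\omega(t)>N^{-1/M}$, the bound $\mathcal E(n)\le1$ suffices. Otherwise, let $i\in\{1,\dots,M\}$ be the smallest index with $\rho_i\le t/\omega(t)$. It exists because $t/\omega(t)\ge1/N$. Then
$$n\rho_i\ge\frac{N^{-1/M}d}{\omega(t)}\ge d.$$
Take $k=\lceil n\rho_i\rceil$. We have $1/N\le k/n\le2\rho_i\le1/2$ and $\xi(k/n)=\xi_i+o(1)$. By (16), (22) and Lemma 1,
$$\mathcal B(k/n)\lesssim\tau_i^2+N^{-3}\lesssim\omega(t).$$
Theorem 1 gives $\mathcal E(n,k)\lesssim\omega(t)+d/k\lesssim N^{1/M}\omega(t)$. Eventually, therefore, $\mathcal E(n)\le N^\delta\omega(t)$. ∎

### C.3 Proofs of Lemmas

We isolate the saddlepoint estimate used for Lemma 2. Its proof follows the classical contour method of [Dan54].

**Lemma 3.** *Let $\Psi$ be analytic on a disc of fixed radius about $0$, and real on the real axis. Suppose that $\Psi(0)=\Psi'(0)=0$, that $\sigma^2:=\Psi''(0)\asymp\varepsilon D$, and that $|\Psi'''|\lesssim D$ on the disc. Then there are $\Omega\asymp\varepsilon$ and a real integrable function $\mu$ such that*
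$$\int e^{\mathrm i\theta v}\mu(v)\,dv=e^{\Psi(\mathrm i\theta)}\quad(|\theta|\le\Omega),\qquad \int\mu_-+\int_{|v|>\zeta'S}|\mu|=O(N^{-3})$$
*for every fixed $\zeta'>0$. Here $\mu_-$ is the negative part of $\mu$.*

**Proof of Lemma 2.** All estimates below are uniform in $y$ and $q$. Write $s=\|y\|$. On the sphere $\|z-y\|^2=q$, we have $2\langle z,z-y\rangle=\|z\|^2+q-s^2$. So (18) and the divergence theorem give the exact identity
$$\Gamma(q)=\mathbb E\big[\psi(V)(V+q-s^2)\ \big|\ Q=q\big].\tag{23}$$

*The conditional law of $V$.* Put $\kappa=s\sqrt q=\sqrt2D(1+O(\varepsilon^2))$. Given $Q=q$, we have $V=s^2+q-2\kappa W$. The law of $W$ is that of a uniform spherical coordinate, tilted by $e^{\kappa W}$. Its mean is $A=\mathcal I'(\kappa)/\mathcal I(\kappa)\in(0,1)$. By (5),
$$\Lambda(z):=\log\mathbb E\big[e^{z(D-V)}\mid Q=q\big]=(D-s^2-q)z+\sum_l\log\big(1+4\pi_lz(1+z)\big),$$
where $\pi_l=\kappa^2/(j_l^2+\kappa^2)\in(0,1)$ and $\sum_l\pi_l=\kappa A/2\lesssim D$. Thus $\Lambda$ is analytic and $O(D)$ on $|z|\le1/10$. By Cauchy's estimates, its first three derivatives are $O(D)$ on $|z|\le1/20$.

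Regard $A$ as a function of $\kappa$. Then
$$\Lambda'(0)=D-s^2-q+2\kappa A,\qquad \Lambda''(0)=4\kappa^2A',\qquad \Lambda'''(0)=8\kappa^3A''.$$
In particular, $A'=O(D^{-1})$ and $A''=O(D^{-2})$. The differential equation in (5) reads
$$A'+A^2+(D-1)A/\kappa=1.\tag{24}$$
Solving this quadratic in $A$ gives $2\kappa A=\sqrt{D^2+4\kappa^2}-D+O(1)$, so $A=2^{-1/2}+O(\varepsilon^2)$. Since $D^2+4\kappa^2=(D+2s^2)^2+4s^2\Delta$, we obtain
$$\Lambda'(0)=-\frac{D\Delta}{D+2s^2}+O\Big(1+\frac{\Delta^2}D\Big)=-\frac\Delta3+O(L).$$
Differentiating (24) gives
$$\Lambda''(0)=\frac{4(D-1)A}{2A+(D-1)/\kappa}+O(1)=\frac{4D}3+O(\varepsilon^2D).$$

*The weight in (23).* We have
$$\mathbb E\big[(V+q-s^2)e^{z(D-V)}\mid Q=q\big]=\big(D+q-s^2-\Lambda'(z)\big)e^{\Lambda(z)}=:w_0\,e^{\tilde\Lambda(z)},$$
where $w_0=D+q-s^2-\Lambda'(0)=(2+o(1))D$. On a small fixed disc, the factor in parentheses differs from $w_0$ by at most $w_0/2$. So $\tilde\Lambda-\Lambda$ is analytic and bounded there, and vanishes at $0$. Its first three derivatives are $O(1)$ on a smaller fixed disc. Set
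$$\bar\xi=\frac{\tilde\Lambda'(0)}S=-\frac\Delta{3S}+o(1),\qquad \Psi(z)=\tilde\Lambda(z)-S\bar\xi z-(1-\varepsilon)\frac{2D}3z^2.$$
Then $\Psi''(0)=(4/3+o(1))\varepsilon D$, and Lemma 3 applies.

*Conclusion.* The frequencies of $\psi$ satisfy $|l|/S\le L/S=O(\varepsilon^2)$, which is eventually below $\Omega$. Also $(2D/3)/S^2=1/(2L)$. Substituting $\psi$ into (23) therefore gives
$$\Gamma(q)=\frac{w_0}D\sum_l\hat T_l\,e^{\mathrm il\bar\xi}e^{\Psi(\mathrm il/S)}=\frac{w_0}D\int T(\bar\xi+v/S)\,\mu(v)\,dv.$$
Now $0\le T\le1$, $\int\mu=1$ and $w_0/D\to2$. Lemma 3, with $\zeta'/2$ in place of $\zeta'$, gives both bounds. ∎

**Proof of Lemma 3.** Choose $\Omega=c_0\varepsilon$, with $c_0$ so small that $|\Psi''(z)-\sigma^2|\le\sigma^2/100$ for $|z|\le2\Omega$. Put $\varrho=e^{-\sigma^2\Omega^2/20}$. We have
$$\sigma^2\Omega^2\asymp\varepsilon^3D=L^{3/4}D^{1/4}\gg L+\log D.$$
Hence $D^C\sqrt\varrho=O(N^{-3})$ for every fixed $C$. With the cutoff $\chi$ from Appendix C.2, define
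$$\mu(v)=\frac1{2\pi}\int\chi(\theta/\Omega)\,e^{\Psi(\mathrm i\theta)-\mathrm i\theta v}\,d\theta.$$
This is a real Schwartz function with the required Fourier transform.

For real $u,\theta$ with $|u+\mathrm i\theta|\le2\Omega$, Taylor's formula gives
$$\Psi(u+\mathrm i\theta)=\Psi(u)+\mathrm i\theta\Psi'(u)-\frac{\sigma^2\theta^2}2\big(1+r(u,\theta)\big),\qquad |r|\le\frac1{100},\qquad \Psi(u)\le0.505\,\sigma^2u^2.\tag{25}$$
Let $|u|\le\Omega/2$ and $uv\ge0$. Discard the range $|\theta|>\Omega$, and move the remaining contour to real part $u$. By (25), the integrand has modulus at most $e^{-\sigma^2\Omega^2/3}$ on the discarded range and on the two horizontal segments. Thus
$$\mu(v)=\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{\Psi(u+\mathrm i\theta)-(u+\mathrm i\theta)v}\,d\theta+O(\varrho).\tag{26}$$

If $|v|\le\sigma^2\Omega/3$, choose $u$ with $\Psi'(u)=v$. It satisfies $|u|\le\Omega/2$ and $uv\ge0$. The main term of (26) becomes
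$$\mu_1(v)=\frac{e^{\Psi(u)-uv}}{2\pi}\int_{-\Omega}^\Omega e^{-\sigma^2\theta^2(1+r(u,\theta))/2}\,d\theta.$$
The integral is real by conjugate symmetry. For $x\ge0$ we have $|e^{-x(1+r)}-e^{-x}|\le e^{-0.99x}-e^{-x}$. Since $\sigma\Omega\to\infty$, the integral is eventually within $1\%$ of $\sqrt{2\pi}/\sigma$, and so is positive. By convexity,
$$\Psi(u)-uv\le\Psi(v/\sigma^2)-v^2/\sigma^2\le-v^2/(3\sigma^2).$$
Therefore
$$0\le\mu_1(v)\lesssim\sigma^{-1}e^{-v^2/(3\sigma^2)}.$$

If $|v|>\sigma^2\Omega/3$, set $\mu_1(v)=0$ and take $u=\operatorname{sign}(v)\Omega/3$. Then $\Psi(u)-uv\le-\sigma^2\Omega^2/20$, so (25) and (26) give $|\mu(v)|\lesssim\varrho$.

We have shown that $|\mu-\mu_1|\lesssim\varrho$ everywhere. Two integrations by parts in the definition of $\mu$ also give $|\mu(v)|\le D^C/v^2$. Use the first bound for $|v|\le\varrho^{-1/2}$. Use the second beyond that point, where $\mu_1=0$. This gives
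$$\int|\mu-\mu_1|\lesssim D^C\sqrt\varrho=O(N^{-3}).$$
Finally, $\mu_1\ge0$ and $S^2/\sigma^2\asymp L/\varepsilon$, so
$$\int_{|v|>\zeta'S}\mu_1\lesssim e^{-c\zeta'^2L/\varepsilon}=O(N^{-3}).$$
Both estimates in the lemma follow. ∎
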